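# Critical Width in Random Feature Models: Training Error at Vanishing Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how wide a frozen random network must be for the loop expansion of its ensemble-averaged ridge training error to be controlled at every regularization level. For tanh networks of any depth, on $N\ge4$ distinct scalar inputs with generic labels, the answer is exactly $n=4N-3$. From this width on, the one-loop formula has relative error $O(n^{-3/2})$ uniformly in the regularization $\gamma$. At every smaller width its relative error is unbounded, although the empirical kernel is almost surely invertible once $n\ge N$. For $2N+6\le n<4N-4$, the mean training error decays as $\gamma^{n/(2N-2)+o(1)}$, whereas every order of the expansion is $O(\gamma^2)$. These statements follow from the exact lower-tail exponent of the smallest kernel eigenvalue. That exponent is attained by draws in which all first-layer weights are small, and a multiscale estimate shows that no other degeneracy lowers it. For generic designs in dimension $d\ge2$, width $N+O(N^{1/d})$ suffices. The design and depth are fixed throughout.

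## 1 Introduction

### 1.1 Random Feature Models at Small Regularization

A random feature model draws the hidden parameters of a network once and fits a linear readout on top of them (Rahimi and Recht, 2007; Huang et al., 2006). On $N$ training inputs, a network of width $n$ produces a random $N\times N$ kernel $K_\Theta$, and ridge regression acts through $(K_\Theta+\gamma I)^{-1}$.

Kim (2026) expands the ensemble-averaged errors around the mean kernel and computes the covariance, or one-loop, term. The remainder bound in that work deteriorates as $\gamma\to0$. Its experiments with tanh networks on scalar inputs show a boundary in the $(n,\gamma)$ plane past which the truncation is inaccurate. This suggests a question about the far end of that plane. Is there a finite width at which the relative error stays bounded for all $\gamma>0$, and what is the smallest such width?

### 1.2 A Rare-Event Perspective on Finite-Width Fluctuations

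As $\gamma\to0$, each term of the expansion is $O(\gamma^2)$. So is the training error of almost every draw, once $n\ge N$. The ensemble average need not be, because it includes rare draws with a kernel eigenvalue below $\gamma$. For independent Gaussian features these draws are harmless as soon as $n\ge N+4$, the condition for an inverse Wishart matrix to have second moments (von Rosen, 1988).

A network on scalar inputs has a much more likely way to degenerate. With probability of order $\delta^n$, all first-layer weights have size at most $\delta$. Every feature in every layer is then a polynomial of degree $N-2$ in the input, up to an error $O(\delta^{N-1})$. Taking $\delta^{2(N-1)}=\gamma$ gives a contribution $\gamma^{n/(2N-2)}$ to the mean training error, which exceeds $\gamma^2$ when $n<4(N-1)$.

The converse is the main work of this paper. It has to account for a near-null vector that depends on the draw and for neurons whose weights lie at many different scales.

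### 1.3 Relation to Lower-Tail Estimates and Scope

High-probability bounds on the smallest eigenvalue or the rank (Koltchinskii and Mendelson, 2015; Becchetti et al., 2026) leave an exceptional event uncontrolled, so they do not give inverse moments. Sarkar et al. (2026) bound inverse moments for Gaussian matrices and show that such bounds can fail for sub-Gaussian entries. Ming and Yu (2026) prove rapid singular-value decay for tanh feature matrices, which concerns growing matrix size.

The closest result is Theorem 4 of Mourtada (2022). It controls the whole lower tail for independent features whose linear marginals have small-ball exponent $\beta$, provided $n\ge6N/\beta$. For a tanh neuron on scalar inputs $\beta\le1/(N-1)$, so that theorem requires $n\ge6N(N-1)$. We obtain the exact exponent from width $2N+6$ on, at every depth.

The degeneracy described above is the flat limit of kernel interpolation (Driscoll and Fornberg, 2002; Barthelmé and Usevich, 2021), occurring here as a random event. Reading exponents from volumes near singular parameters is familiar from Watanabe (2009). We also use maximal-volume selection (Goreinov and Tyrtyshnikov, 2001), sample compression (Littlestone and Warmuth, 1986), row-distance estimates from smoothed analysis (Sankar et al., 2006), and the recursive identity for ridge regression (see Zhdanov and Kalnishkan, 2013). The new step combines that identity with a Newton polygon and two zero-counting bounds for tanh.

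Our constants depend on the design and can be very large. The results therefore do not locate the boundary measured by Kim at moderate $\gamma$, and we report no experiments.

### 1.4 Contributions

- For $N\ge4$ scalar inputs, any depth, and $n\ge2N+6$, we prove that $\Pr(\lambda_{\min}(K_\Theta)\le t)=t^{n/(2N-2)+o(1)}$. In this range $\mathbb E\,\lambda_{\min}(K_\Theta)^{-p}$ is finite exactly when $n>2p(N-1)$ (Corollary 3.6).
- In the same range, we determine the small-$\gamma$ exponent of every moment of the training error (Proposition 4.1).
- We show that the one-loop formula has bounded relative error over all $\gamma>0$ if and only if $n\ge4N-3$ (Proposition 4.2).
- In any input dimension, we show that width $5N$ always suffices and that $N+O(N^{1/d})$ suffices for almost every design (Corollary 4.3).

## 2 Preliminaries

### 2.1 Model and problem setting

Let $x_0,\dots,x_m\in\mathbb R^d$ be distinct inputs, with $N=m+1\ge2$, and let $\mathbf y\in\mathbb R^N\setminus\{0\}$ be the labels. The feature network is
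$$
h^{(0)}(x)=x,\qquad h^{(\ell)}(x)=\tanh\bigl(W_\ell h^{(\ell-1)}(x)+b_\ell\bigr)\in\mathbb R^n,\qquad \ell=1,\dots,L.
$$
All parameters are independent centered Gaussians. The biases have variance $C_b>0$. The weights have variance $C_W/d$ in the first layer and $C_W/n$ afterwards, with $C_W>0$. Put
$$
\Phi^{(\ell)}_{ji}=h^{(\ell)}_i(x_j),\qquad K^{(\ell)}=\tfrac1n\Phi^{(\ell)}\Phi^{(\ell)\top},\qquad \sigma_\ell=\lambda_{\min}(K^{(\ell)})^{1/2}.
$$

Write $K_\Theta=K^{(L)}=G+\Delta$ with $G=\mathbb EK_\Theta$, and set $R_\Theta=(K_\Theta+\gamma I)^{-1}$ and $R=(G+\gamma I)^{-1}$. The ridge fit is $K_\Theta R_\Theta\mathbf y$, so the training error is
$$
\mathcal E_{\rm tr}=\frac{\gamma^2}{N}\,\mathbf y^\top R_\Theta^2\,\mathbf y .
$$
The mean-kernel and one-loop terms of Kim (2026) are $\mathcal E_{\rm tr}^{(\rm mean)}=\frac{\gamma^2}{N}\mathbf y^\top R^2\mathbf y$ and
$$
\mathcal E_{\rm tr}^{(\rm cov)}=\frac{\gamma^2}{N}\,\mathbf y^\top\mathbb E\bigl[R^2\Delta R\Delta R+R\Delta R^2\Delta R+R\Delta R\Delta R^2\bigr]\mathbf y .
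$$
We study their worst relative error,
$$
\mathcal R(n)=\sup_{\gamma>0}\frac{\bigl|\mathbb E\,\mathcal E_{\rm tr}-\mathcal E_{\rm tr}^{(\rm mean)}-\mathcal E_{\rm tr}^{(\rm cov)}\bigr|}{\mathcal E_{\rm tr}^{(\rm mean)}} .
$$

The divided difference of $g$ is written $g[z_0,\dots,z_k]$. By the Hermite–Genocchi formula, it is the integral of $g^{(k)}(\sum_jt_jz_j)$ over the standard simplex. This formula also defines it at coincident nodes. For $d=1$, we call $\mathbf y$ *generic* if its $m$-th divided difference is nonzero, that is, if no polynomial of degree at most $N-2$ interpolates it.

Unless stated otherwise, constants $c,C>0$ may depend on the data, on $n,L,C_W,C_b$, and on moment orders.

### 2.2 Ensemble averaging and the origin of the threshold

**Proposition 2.1 (First-layer collapse).** Suppose that $k+1\ge2$ of the inputs lie on a line. Let $e\in\mathbb R^N$ represent the $k$-th divided difference at these inputs along the line. Then
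$$
\Pr(\sigma_L\le\varepsilon)\ge c\,\varepsilon^{n/k}\qquad(0<\varepsilon\le1).
$$
If $e^\top\mathbf y\ne0$, then for all $p>0$ and $\gamma>0$,
$$
\mathbb E\,\mathcal E_{\rm tr}^{\,p}\ge c\,\gamma^{2p}\int_0^1\frac{\delta^{n-1}\,d\delta}{(\gamma+\delta^{2k})^{2p}} .\tag{1}
$$

*Proof.* Parametrize the line as $x'+tu$, and put $\omega=W_1u$ and $b'=W_1x'+b_1$. The pair $(\omega,b')$ is a nondegenerate Gaussian vector in $\mathbb R^{2n}$. Along the line, $h^{(L)}=F(b'+t\omega)$, where $F$ is smooth jointly in its argument and the deeper parameters.

Restrict to the event that $\|\omega\|$, $\|b'\|$, and the moduli of all deeper parameters are at most one. The joint density is bounded below there. The $k$-th derivative of $F(b'+t\omega)$ in $t$ is $O(\|\omega\|^k)$ on bounded intervals, so
$$
e^\top K_\Theta e\le C\|\omega\|^{2k}.
$$
This proves the first claim. By two applications of Cauchy–Schwarz,
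$$
\|\mathbf y\|\,\|R_\Theta\mathbf y\|\ge\mathbf y^\top R_\Theta\mathbf y\ge\frac{(e^\top\mathbf y)^2}{e^\top(K_\Theta+\gamma I)e}\ge\frac{c}{\gamma+\|\omega\|^{2k}} .
$$
Integrating over $\omega$ in polar coordinates gives (1). ∎

This proof uses only that the activation is $C^k$. No choice of smooth activation removes the obstruction.

### 2.3 Sublevel estimates

For small $\varepsilon$, put $T=(\log(1/\varepsilon))^{3/4}$, and write $X\lesssim Y$ if $X\le e^{CT}Y$. The factor $e^{CT}$ is $\varepsilon^{-o(1)}$ and absorbs powers of $\log(1/\varepsilon)$. A fixed Gaussian variable exceeds $T$ in modulus with probability smaller than every power of $\varepsilon$.

We use three known facts.

**(F1)** If $p\ge1$ and $|g^{(p)}|\ge\lambda$ on an interval, then $\{|g|\le t\}$ has measure at most $C_p(t/\lambda)^{1/p}$ in that interval (see Carbery et al., 1999).

**(F2)** A nonzero function $\sum_{l=0}^{r-1}(p_l+q_lz)e^{2lz}$ has at most $2r-1$ real zeros, counted with multiplicity. This is the classical consequence of Rolle's theorem.

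**(F3)** The real field with restricted analytic functions and all real power functions is polynomially bounded (Miller, 1994). That is, every function of one variable definable in this structure is $O(S^C)$ as $S\to\infty$, for some $C$.

**Proposition 2.2 (Sublevel sets).** Let $q\ge1$, and let $F$ be smooth on a box of fixed dimension with sides at most $2T$. Suppose that all partial derivatives of orders $0,\dots,q+1$ have modulus $\lesssim1$. Suppose also that at each point some partial derivative of order at most $q$ has modulus $\gtrsim1$. Then $\{|F|\le t\}$ has volume $\lesssim t^{1/q}$ for all $t>0$.

*Proof.* We may assume $t<1$. By polarization, at each point some directional derivative of order $p\le q$ has modulus $\gtrsim1$. The upper bounds let us cut the box into $e^{O(T)}$ smaller boxes, on each of which one fixed directional derivative has modulus at least $\lambda=e^{-O(T)}$. If $p\ge1$, apply (F1) on lines in that direction. If $p=0$, the sublevel set in the small box is empty unless $t\ge\lambda$, and then the bound is trivial. ∎

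## 3 Lower Tail of the Empirical Kernel

We first prove a bound for arbitrary designs and reduce every depth to the first layer. We then sharpen the first-layer bound for scalar inputs. A first-layer neuron is denoted by $\theta=(w,b)$.

### 3.1 A bound for arbitrary designs

Let $\nu$ be the least integer such that polynomials of degree at most $\nu$ interpolate all data on the design. Always $1\le\nu\le m$.

**Proposition 3.1 (Interpolation-degree bound).** For $n\ge N$,
$$
\Pr(\sigma_1\le\varepsilon)\le\varepsilon^{(n-m)/(\nu+1)-o(1)} .
$$

*Proof.* For a unit vector $v\in\mathbb R^N$, let $F_v(\theta)=\sum_lv_l\tanh(w^\top x_l+b)$. Choose $j$ with $|v_j|\ge N^{-1/2}$. Let $P_j$ be a homogeneous polynomial of degree $\nu$ in $d+1$ variables with $P_j(x_l,1)=\mathbf 1_{l=j}$. Then
$$
P_j(\partial_w,\partial_b)\,\partial_b^iF_v=v_j\tanh^{(\nu+i)}(w^\top x_j+b),\qquad i=0,1.\tag{2}
$$
By induction and Rolle's theorem, $\tanh^{(\nu)}$ is a polynomial of degree $\nu+1$ in $\tanh$ with $\nu+1$ simple roots in $[-1,1]$. Hence
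$$
|\tanh^{(\nu)}z|+|\tanh^{(\nu+1)}z|\ge c\operatorname{sech}^2z.
$$
Proposition 2.2 on $[-T,T]^{d+1}$ now gives, uniformly in $v$,
$$
\Pr(|F_v(\theta)|\le C\varepsilon)\lesssim\varepsilon^{1/(\nu+1)} .\tag{3}
$$

In particular, any $m$ columns of $\Phi^{(1)}$ are almost surely linearly independent. Choose $m$ columns spanning the largest $m$-dimensional volume $\mathcal V$, and let $v$ be their unit normal. Let $s_1\ge\dots\ge s_N$ be the singular values of $\Phi^{(1)}$. By Cauchy–Binet, $\mathcal V\ge c\,s_1\cdots s_m$.

For any other column $i$, the number $|F_v(\theta_i)|\mathcal V$ is the modulus of an $N\times N$ minor, and is at most $s_1\cdots s_N$. Thus $|F_v(\theta_i)|\le C\sigma_1$. Take a union bound over the $\binom nm$ sets of columns, condition on the chosen set, and apply (3) to the other $n-m$ neurons. ∎

Equation (2) shows that $F_v\not\equiv0$ for distinct inputs in any dimension. The points $h^{(L-1)}(x_j)$ are almost surely distinct, so
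$$
G\succ0\qquad\text{for all }n\ge1,\ L\ge1.\tag{4}
$$

### 3.2 Reduction to the first layer

**Proposition 3.2 (Propagation through depth).** If $0<p<n-m$, then $\mathbb E\sigma_L^{-p}\le C\,\mathbb E\sigma_1^{-p}$, with $C$ independent of $n$. Moreover, $\mathbb E\sigma_1^{-p}$ is nonincreasing in $n$.

*Proof.* The function $K\mapsto\lambda_{\min}(K)^{-p/2}$ is convex. The kernel of $n$ neurons is the average of the kernels of their subsets of any given size. For independent, identically distributed neurons, Jensen's inequality therefore shows that the inverse moment is nonincreasing in their number. This proves the second claim.

Now condition on the layers below $\ell\ge2$. The preactivation columns of layer $\ell$ are independent Gaussians with covariance
$$
\Sigma=C_b\mathbf 1\mathbf 1^\top+C_WK^{(\ell-1)},\qquad s^2I\preceq\Sigma\preceq N(C_b+C_W)I,\qquad s^2=C_W\sigma_{\ell-1}^2 .
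$$
We may assume $s>0$. By the same monotonicity, it suffices to bound the inverse moment for $n'=\lfloor m+p\rfloor+1$ columns.

Write each preactivation as $z'_{ji}+sg_{ji}$, where the $g_{ji}$ are independent standard Gaussians, independent of $z'$. Given $z'$, the entries $\tanh(z'_{ji}+sg_{ji})$ are independent, with densities at most
$$
B=Cs^{-1}\exp\bigl(2\max_{j,i}|z'_{ji}|\bigr).
$$

Fix all rows but one. They lie in an $m$-dimensional subspace of $\mathbb R^{n'}$. Choosing a maximal minor represents this subspace as a graph over $m$ coordinates, with coefficients in $[-1,1]$. Given these coordinates of the remaining row, being within distance $t$ of the subspace confines each other coordinate to an interval of length $Ct$. This has probability at most $(CBt)^{n'-m}$.

The smallest singular value is at least $N^{-1/2}$ times the least distance from a row to the span of the others. Since $p<n'-m$, the conditional inverse moment is at most $C\,\mathbb EB^p\le Cs^{-p}$. Iterating over $\ell$ finishes the proof. ∎

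### 3.3 One neuron on scalar inputs

For the rest of this section, $d=1$ and $N\ge4$. Put $z_j=wx_j+b$ and
$$
r=\lceil N/2\rceil,\qquad \mu(\kappa)=\min\{r,\,m-\kappa+1\}\quad(0\le\kappa\le m).
$$
The divided differences at $x_0,\dots,x_k$, for $0\le k\le m$, form a basis of the linear functionals on $\mathbb R^N$. Applied to one neuron, the functional with coordinates $a$ gives
$$
f_a(\theta)=\sum_{k=0}^ma_kw^kg_k(\theta),\qquad g_k(\theta)=\tanh[z_0,\dots,z_k].
$$
By Hermite–Genocchi, $g_k$ and all its derivatives are bounded on $\mathbb R^2$.

Define $\Lambda_u(g)=\sum_ku_k\,g[z_0,\dots,z_k]$. If $u_k=a_kw^k$, then
$$
\partial_b^qf_a=\Lambda_u(\tanh^{(q)}),\qquad w\,\partial_w\partial_b^{q-1}f_a=\Lambda_u\bigl((z-b)\tanh^{(q)}\bigr).\tag{5}
$$

The next proposition limits how flat $f_a$ can be away from $w=0$. Its second part says that high-order vanishing along $w=0$ forces low-order vanishing elsewhere.

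**Proposition 3.3 (Two multiplicity bounds).** Let $\|u\|_\infty=1$ and $|w|,|b|\le T$.

1. For some $1\le q\le r$, one of $\Lambda_u(\tanh^{(q)})$ and $\Lambda_u((z-b)\tanh^{(q)})$ has modulus $\gtrsim1$.
2. If $2\le\kappa\le m$ and $u_l=0$ for $l<\kappa$, then $|\Lambda_u(\tanh^{(q)})|\gtrsim1$ for some $0\le q\le m-\kappa+1$.

*Proof.* We first show that the listed quantities never vanish simultaneously, including at $w=0$.

For part 1, $\tanh^{(q)}$ is $\operatorname{sech}^2$ times a polynomial of exact degree $q-1$ in $\tanh$. The $2r$ listed functions therefore span the space of all functions
$$
\operatorname{sech}^2(z)\,(1+e^{2z})^{1-r}\sum_{l=0}^{r-1}(p_l+q_lz)e^{2lz}.
$$
By (F2), every Hermite interpolation problem with $N\le2r$ conditions is solvable in this space. The divided differences $g[z_0],\dots,g[z_0,\dots,z_m]$ can thus be prescribed freely, so $\Lambda_u$ does not annihilate the space.

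For part 2, fix $w$ and let $F(b)=\Lambda_u(\tanh)$, so that $F^{(q)}(b)=\Lambda_u(\tanh^{(q)})$. With $t=e^{2b}$,
$$
F(b)=\frac{P(t)}{\prod_{j=0}^m(1+te^{2wx_j})}
$$
for a polynomial $P$. This polynomial is nonzero. Indeed, for $w\ne0$ the functions $\tanh z_j$ have distinct poles in $t$, and for $w=0$ the derivatives of $\tanh$ have poles of distinct orders.

Since $u_0=0$, the function $F$ tends to zero as $b\to\pm\infty$. Hence $P(0)=0$ and $\deg P\le m$, and $F$ has at most $m-1$ real zeros with multiplicity.

By Hermite–Genocchi, $F$ is a combination of averages of translates of $\tanh^{(k)}$ with $k\ge\kappa$. Integration by parts gives $\int b^qF(b)\,db=0$ for $0\le q\le\kappa-2$. So $F$ changes sign at least $\kappa-1$ times. Any one zero therefore has multiplicity at most $(m-1)-(\kappa-2)=m-\kappa+1$.

It remains to make both statements quantitative. For $|w|\le1$, the listed quantities are continuous, and they are definable functions of $(u,w,e^b)$ in the structure of (F3). Minimize their largest modulus over admissible $u$, $|w|\le1$ and $|b|\le T$. The minimum is positive by compactness and is a definable function of $e^T$. Applying (F3) to its reciprocal bounds it below by $e^{-CT}$.

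For $1\le|w|\le T$, put $a_k=u_kw^{-k}$, so that $\|a\|_\infty\ge T^{-m}$. The derivatives $\partial_b^qf_a$ and $\partial_w\partial_b^{q-1}f_a$ are linear in $a$ and rational in $e^b$ and the powers $(e^w)^{2x_j}$. The same argument applies to them in the variables $(a,e^w,e^b)$, with $a$ normalized. Equation (5) then gives the claim. ∎

For $\delta\in\{1,\frac12,\frac14,\dots\}$ and $0<s\le1$, define
$$
S_\delta=\{(w,b):|w|,|b|\le T,\ \delta/2<\min(|w|,1)\le\delta\},\qquad \|a\|_s=\max_k|a_k|s^k .
$$

**Corollary 3.4 (Anticoncentration at one scale).** There is $H=e^{C_0T}$ with the following property. Let $a\ne0$ and $0\le\kappa\le m$, and suppose that $|a_l|\delta^l\le3H^{-1}\|a\|_\delta$ for all $l<\kappa$. Then, uniformly in $a$, $\delta$ and $t>0$,
$$
\Pr\bigl(\theta\in S_\delta,\ |f_a(\theta)|\le t\|a\|_\delta\bigr)\lesssim\delta\,t^{1/\mu(\kappa)} .
$$

*Proof.* Normalize $\|a\|_\delta=1$ and use the coordinates $(w/\delta,b)$. The set $S_\delta$ becomes two boxes, on which each derivative of $f_a$ is $O(T^m)$. The vector $u_k=a_kw^k$ has $\|u\|_\infty\ge2^{-m}$. By (5) and part 1 of Proposition 3.3, Proposition 2.2 applies with $q=r$.

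If $\mu(\kappa)<r$, then $\kappa\ge2$. Deleting the coordinates $u_l$ with $l<\kappa$ preserves $\|u\|_\infty\ge2^{-m}$ and changes each $\Lambda_u(\tanh^{(q)})$ by $O(T^m/H)$. For large $C_0$, this change is less than half the lower bound from part 2. Hence Proposition 2.2 applies with $q=m-\kappa+1$.

The Gaussian density is bounded, and the change of coordinates contributes the factor $\delta$. ∎

### 3.4 The exact exponent

The proof of Proposition 3.1 gains no probability from the $m$ neurons that determine the normal vector. To reach the sharp exponent we must recover their contribution as well.

**Proposition 3.5 (Multiscale lower-tail bound).** For $n\ge N$, put
$$
\alpha=\min\Bigl\{\frac nm,\ \frac{n-m}{r}\Bigr\}.
$$
Then $\Pr(\sigma_1\le\varepsilon)\le\varepsilon^{\alpha-o(1)}$.

*Proof.* **Step 1: discretization.** Let $\eta=1/(2\sqrt{m+n})$. If $\sigma_1\le c\varepsilon$ with $c$ small, there are a vector $a$ and an index $k_*$ such that
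$$
a_{k_*}=\|a\|_\infty=1,\qquad |f_a(\theta_i)|\le\eta\varepsilon\quad(1\le i\le n).\tag{6}
$$
It suffices to show that this event has probability $\lesssim\varepsilon^\alpha$.

At a cost $O(\varepsilon^n)$ in probability, assume that $\varepsilon^n\le|w_i|\le T$ and $|b_i|\le T$ for all $i$. Each neuron then lies in one of $O(\log(1/\varepsilon))$ sets $S_{\delta_i}$.

Round the coordinates of $a$ on a signed geometric grid with $O(\log(1/\varepsilon))$ points, including $0$ and $\pm1$. This gives $a^0$ with
$$
a^0_{k_*}=\|a^0\|_\infty=1,\qquad |a_k-a_k^0|\le\eta\max\{|a^0_k|,\varepsilon\}.\tag{7}
$$
There are $\lesssim1$ choices of $(k_*,a^0,\delta_1,\dots,\delta_n)$. Fix one, and relabel the neurons so that $\delta_1\ge\dots\ge\delta_n$. Let $\Omega$ be the event that $\theta_i\in S_{\delta_i}$ for all $i$ and that some $a$ satisfies (6) and (7). All bounds below are uniform in the fixed choice.

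**Step 2: the Newton polygon.** For $0<s\le1$, let
$$
A(s)=\max\{\varepsilon,\|a^0\|_s\}.
$$
As a function of $\log s$, $\log A$ is convex and piecewise linear. Its left slope $\kappa(s)$ is a nonnegative integer, is nondecreasing in $s$, and vanishes for small $s$. Since $A(s)\ge s^{k_*}$ with equality at $s=1$, we have $\kappa(s)\le k_*$.

With $D=\log(A(0+)/\varepsilon)\ge0$,
$$
\log\frac{A(\delta)}{\varepsilon}=D+\int_0^\delta\kappa(s)\frac{ds}{s}.\tag{8}
$$
Put $M_k=\inf_{0<s\le1}A(s)s^{-k}$, so that $M_k\ge\max\{|a_k^0|,\varepsilon\}$. Test this infimum at the point where the slope first exceeds $k$, or at $\delta$ if there is no such point below $\delta$. This gives
$$
\log\frac{A(\delta)}{M_k\delta^k}\ge\int_0^\delta(\kappa(s)-k)_+\frac{ds}{s}.\tag{9}
$$

Let $\mu_i=\mu(\kappa(\delta_i/H))$, so that $\mu_1\le\dots\le\mu_n\le r$. We claim that if $|a'_k-a^0_k|\le M_k/2$ for all $k$, and $t\ge\varepsilon/A(\delta_i)$, then
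$$
\Pr\bigl(\theta\in S_{\delta_i},\ |f_{a'}(\theta)|\le tA(\delta_i)\bigr)\lesssim\delta_i\,t^{1/\mu_i}.\tag{10}
$$
If $A(\delta_i)=\varepsilon$, then $t\ge1$ and the claim is trivial. Otherwise $\|a'\|_{\delta_i}\ge A(\delta_i)/2$, while $\|a'\|_s\le\frac32A(s)$ for all $s$. For $l<\kappa:=\kappa(\delta_i/H)$, it follows that
$$
|a'_l|\delta_i^l\le\tfrac32H^lA(\delta_i/H)\le\tfrac32H^{l-\kappa}A(\delta_i)\le3H^{-1}\|a'\|_{\delta_i}.
$$
Corollary 3.4 now gives (10).

**Step 3: exposing the neurons in order.** The vector $a$ depends on all neurons. We replace it by ridge estimates that depend only on earlier neurons.

For $\xi\in\mathbb R^m$, indexed by $k\ne k_*$, set $a(\xi)_k=a^0_k+M_k\xi_k$ and $a(\xi)_{k_*}=1$. Then
$$
f_{a(\xi)}(\theta_i)=f_{a^0}(\theta_i)+v_i^\top\xi,\qquad (v_i)_k=M_kw_i^kg_k(\theta_i).
$$
On $\Omega$ we have $|(v_i)_k|\lesssim M_k\delta_i^k\le A(\delta_i)$. Define
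$$
J_i(\xi)=\|\xi\|^2+\varepsilon^{-2}\sum_{l\le i}f_{a(\xi)}(\theta_l)^2,\qquad B_i=I+\varepsilon^{-2}\sum_{l\le i}v_lv_l^\top,
$$
and let $\xi^{(i)}$ minimize $J_i$. Completing the square gives
$$
\min J_i-\min J_{i-1}=\frac{f_{a(\xi^{(i-1)})}(\theta_i)^2}{\tau_i^2},\qquad
\tau_i^2:=\varepsilon^2+v_i^\top B_{i-1}^{-1}v_i=\varepsilon^2\frac{\det B_i}{\det B_{i-1}} .
$$
On $\Omega$, (6) and (7) give $\min J_n\le(m+n)\eta^2=1/4$. Consequently,
$$
\|\xi^{(i-1)}\|\le\tfrac12,\qquad |f_{a(\xi^{(i-1)})}(\theta_i)|\le\tau_i\qquad(1\le i\le n).
$$

Let $t_i$ be $\tau_i/A(\delta_i)$ rounded up to a power of two. Since $\varepsilon\le\varepsilon/A(\delta_i)\le t_i\lesssim1$, only $\lesssim1$ sequences $(t_i)$ can occur on $\Omega$. Fix such a sequence. The vector $\xi^{(i-1)}$ is a function of $\theta_1,\dots,\theta_{i-1}$, so (10) applies conditionally to each neuron in turn. Therefore
$$
\Pr(\Omega)\lesssim\max_{(t_i)}\ \prod_{i=1}^n\delta_i\,t_i^{1/\mu_i},\tag{11}
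$$
where the maximum is over sequences that can occur on $\Omega$.

**Step 4: a determinant constraint.** For $q\le n$, let $V_q$ have rows $v_1^\top,\dots,v_q^\top$. Then
$$
\prod_{i\le q}\tau_i^2=\det(\varepsilon^2I_q+V_qV_q^\top).
$$
Apply Cauchy–Binet to the block matrix $(V_q,\ \varepsilon I_q)$ and expand each minor. This gives
$$
\prod_{i\le q}\tau_i\lesssim\prod_{i\le q}E_i
$$
for some choice in which each $E_i$ is either $\varepsilon$ or $M_{k_i}\delta_i^{k_i}$. The indices $k_i$ that appear are distinct and different from $k_*$. In particular, at least $(q-m)_+$ factors equal $\varepsilon$. Set $k_i=0$ for every factor of that type. By (8) and (9),
$$
\sum_{i\le q}\log\frac1{t_i}\ge(q-m)_+D+\sum_{i\le q}\int_0^{\delta_i}(\kappa(s)-k_i)_+\frac{ds}{s}-O(T).
$$

Fix $s$ with $\kappa=\kappa(s)\ge1$. The indices $i\le q$ with $\delta_i>s$ form an initial segment. Among the numbers $(\kappa-k_i)_+$, the value zero occurs at most $m-\kappa$ times, because $k_*\ge\kappa$ is excluded. Each of the values $1,\dots,\kappa-1$ occurs at most once. Their sum over an initial segment is therefore at least the corresponding sum of
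$$
\pi_i(\kappa):=\min\{\kappa,\,(i-m+\kappa)_+\}.
$$
The same holds trivially when $\kappa=0$. We conclude that, for every $q\le n$,
$$
\sum_{i\le q}\log\frac1{t_i}\ge\sum_{i\le q}\beta_i-O(T),\qquad
\beta_i:=D\,\mathbf 1_{i>m}+\int_0^{\delta_i}\pi_i(\kappa(s))\frac{ds}{s}.\tag{12}
$$

**Step 5: summing over scales.** The weights $1/\mu_i$ are positive and nonincreasing. Summation by parts in (12) therefore gives
$$
\sum_{i=1}^n\frac1{\mu_i}\log\frac1{t_i}\ge\sum_{i=1}^n\frac{\beta_i}{\mu_i}-O(T).
$$
We have $\log(1/\delta_i)=\int_{\delta_i}^1ds/s$, and $\mu_i\le\mu(\kappa(s))$ for $s\le\delta_i/H$. The remaining interval $[\delta_i/H,\delta_i]$ has logarithmic length $O(T)$. Thus (11) yields
$$
\log\frac1{\Pr(\Omega)}\ge\frac{n-m}{r}D+\int_0^1\Psi(\kappa(s))\frac{ds}{s}-O(T),\tag{13}
$$
where
$$
\Psi(\kappa)=\sum_{i=1}^n\min\Bigl\{1,\frac{\pi_i(\kappa)}{\mu(\kappa)}\Bigr\}.
$$

We check that $\Psi(\kappa)\ge\alpha\kappa$, writing $\mu=\mu(\kappa)$. If $\kappa\le\mu$, the terms with $i>m$ already contribute at least $(n-m)\kappa/r$. If $\kappa>\mu$, direct summation gives
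$$
\Psi(\kappa)=n-(m-\kappa)-\frac{\mu-1}{2},
$$
and there are two cases.

- If $n\ge3m/2$, then $\mu-1\le m-\kappa$ gives $\Psi(\kappa)\ge n-\frac32(m-\kappa)\ge n\kappa/m$.
- If $n<3m/2$, then $\rho=(n-m)/r$ lies in $(0,1)$. Since $r,\kappa\ge\mu$, we get $\Psi(\kappa)-\rho\kappa=\rho r+(1-\rho)\kappa-\frac{\mu-1}2>0$.

Finally, (8) at $\delta=1$ reads $D+\int_0^1\kappa(s)\,ds/s=\log(1/\varepsilon)$. Hence (13) gives $\Pr(\Omega)\lesssim\varepsilon^\alpha$. The union bound of Step 1 completes the proof. ∎

**Corollary 3.6 (Exact tail exponent at every depth).** Let $d=1$, $N\ge4$, $L\ge1$ and $n\ge N$. Then
$$
c\,\varepsilon^{n/(N-1)}\le\Pr(\sigma_L\le\varepsilon)\le\varepsilon^{\alpha-o(1)} .
$$
The two exponents agree when $n\ge n_\star:=m^2/(m-r)$, and $n_\star\le\min\{2N+6,\,4N-4\}$. For such $n$ and every $p>0$,
$$
\mathbb E\,\lambda_{\min}(K_\Theta)^{-p}<\infty\iff n>2p(N-1).
$$

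*Proof.* Proposition 2.1 with $k=m$ gives the lower bound. It also gives $\mathbb E\sigma_L^{-q}=\infty$ for $q\ge n/m$. Since $\alpha\le n-m$, Propositions 3.5 and 3.2 give $\mathbb E\sigma_L^{-q}<\infty$ for every $0<q<\alpha$. Markov's inequality yields the upper bound.

The equality $\alpha=n/m$ is equivalent to $n\ge n_\star$. For $m=3$ we have $n_\star=9$. For $m\ge4$, the inequality $m-r\ge(m-2)/2$ gives
$$
n_\star\le2m+4+\frac8{m-2}\le2m+8\le4m .\qquad ∎
$$

## 4 Critical Width and Fixed-Design Bounds

We now convert the tail estimates into statements about the training error. By (4), every finite order of the expansion in $\Delta$ is $O(\gamma^2)$ as $\gamma\to0$. The exact average can decay more slowly.

**Proposition 4.1 (Small-regularization exponent).** Let $d=1$, $N\ge4$ and $n\ge n_\star$, and let $\mathbf y$ be generic. For every depth and every $p>0$,
$$
\mathbb E\,\mathcal E_{\rm tr}^{\,p}=\gamma^{\min\{2p,\ n/(2N-2)\}+o(1)}\qquad(\gamma\to0).
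$$
Moreover, $\mathbb E\,\mathcal E_{\rm tr}^{\,p}=O(\gamma^{2p})$ if and only if $n>4p(N-1)$.

*Proof.* Take $k=m$ in (1). The right side has order $\gamma^{n/(2m)}$ if $n<4pm$, order $\gamma^{2p}\log(1/\gamma)$ if $n=4pm$, and order $\gamma^{2p}$ if $n>4pm$.

Conversely, for $0<q\le2p$,
$$
\mathcal E_{\rm tr}^{\,p}\le C\Bigl(\frac{\gamma}{\gamma+\sigma_L^2}\Bigr)^{2p}\le C\gamma^q\sigma_L^{-2q}.
$$
By Corollary 3.6, the last factor is integrable whenever $q<n/(2m)$. ∎

**Proposition 4.2 (Critical width).** Let $d=1$, $N\ge4$ and $L\ge1$, and let $\mathbf y$ be generic. Then
$$
\mathcal R(n)=\infty\quad\text{for }1\le n\le4N-4,\qquad\qquad \mathcal R(n)\le Cn^{-3/2}\quad\text{for }n\ge4N-3,
$$
with $C$ independent of $n$.

*Proof.* If $n\le4m$, then (1) and monotone convergence give $\gamma^{-2}\mathbb E\,\mathcal E_{\rm tr}\to\infty$ as $\gamma\to0$. By (4), the mean-kernel and one-loop terms are $O(\gamma^2)$. Thus $\mathcal R(n)=\infty$.

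Now let $n\ge4m+1$. All constants below are independent of $n$ and $\gamma$. Fix $p\in(4,4+1/m)$. Corollary 3.6 at depth one and width $4m+1$, followed by Proposition 3.2, gives
$$
\mathbb E\sigma_L^{-p}\le C.\tag{14}
$$
Jensen's inequality then gives $\lambda_{\min}(G)\ge c$. Hence
$$
\|R\|\le\frac C{1+\gamma},\qquad\|R_\Theta\|\le\frac{1+\sigma_L^{-2}}{1+\gamma}.
$$

Given the earlier layers, $K^{(\ell)}$ is an average of $n$ independent bounded matrices. For $\ell\ge2$, its conditional mean is a Lipschitz function of $K^{(\ell-1)}$, by Gaussian interpolation and the bounded derivatives of tanh. Hoeffding's inequality and induction over layers give $\mathbb E\|\Delta\|^q\le C_qn^{-q/2}$ for all $q\ge1$. Also $\|\Delta\|\le N$.

Square the finite resolvent identity used by Kim (2026),
$$
R_\Theta=R-R\Delta R+R\Delta R\Delta R-(R\Delta)^3R_\Theta .
$$
The terms with at most two explicit factors of $\Delta$ produce $\mathcal E_{\rm tr}^{(\rm mean)}+\mathcal E_{\rm tr}^{(\rm cov)}$ in expectation. The other terms have total norm at most
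$$
C(1+\gamma)^{-2}\|\Delta\|^3(1+\sigma_L^{-4}).
$$
By Hölder's inequality and (14), this has expectation at most $C(1+\gamma)^{-2}n^{-3/2}$. Since $\|G\|\le N$, we also have $\mathbf y^\top R^2\mathbf y\ge\|\mathbf y\|^2/(N+\gamma)^2$. Dividing proves the claim. ∎

For the sample size $N=32$ used by Kim, the critical width is $125$. The second moment of $\mathcal E_{\rm tr}/\gamma^2$ stays bounded as $\gamma\to0$ exactly when $n\ge249$. Both values lie below the main width grid of that study, which starts at $256$.

**Corollary 4.3 (Arbitrary input dimension).** For any design of distinct points in $\mathbb R^d$ and any depth,
$$
\mathcal R(n)\le Cn^{-3/2}\qquad\text{for all }n\ge N+4\nu+4,
$$
with $C$ independent of $n$. This sufficient width is at most $5N$. For fixed $d$ and Lebesgue-almost every design, it is $N+O(N^{1/d})$.

Conversely, suppose that $M\ge2$ inputs are collinear and their labels have a nonzero divided difference of order $M-1$. Then $\mathcal R(n)=\infty$ for $n\le4M-4$.

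*Proof.* At $n=N+4\nu+4$, the exponent in Proposition 3.1 exceeds four. Proposition 3.2 gives (14) for some $p>4$, uniformly over all larger widths. The rest of the proof of Proposition 4.2 is unchanged.

The bound $5N$ follows from $\nu\le N-1$. For almost every design, the evaluation matrices of monomials have maximal rank. In that case $\nu$ is the least integer with $\binom{\nu+d}{d}\ge N$, which is $O(N^{1/d})$.

The converse follows from (1) with $k=M-1$, together with (4). ∎

## 5 Conclusion

For tanh features on $N\ge4$ scalar inputs with generic labels, the one-loop formula for the mean training error is controlled at all regularization levels exactly from width $4N-3$ on. The threshold does not depend on the depth, the positions of the inputs, or the positive initialization variances. Below it, draws with small first-layer weights contribute more than any finite order of the expansion as $\gamma\to0$. For generic designs in dimension at least two, width $(1+o(1))N$ is enough.

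Two questions remain open. For $N\le n<n_\star$, the tail bounds of Corollary 3.6 do not match, although this does not affect the critical width. We have also not determined the corresponding threshold for the test error. The ridge predictor is bounded pointwise by $\|\mathbf y\|/\sigma_L$, so for scalar inputs and a square-integrable target, Corollary 3.6 keeps the mean test error bounded in $\gamma$ once $n>2N$. We do not claim that this width is necessary.

## References

S. Barthelmé and K. Usevich. Spectral properties of kernel matrices in the flat limit. *SIAM Journal on Matrix Analysis and Applications*, 42, 2021.

L. Becchetti, M. Russo, and R. Skorupinski. Dimension-free rank lifting from random hyperplane arrangements. arXiv:2610.39855, 2026.

A. Carbery, M. Christ, and J. Wright. Multidimensional van der Corput and sublevel set estimates. *Journal of the American Mathematical Society*, 12, 1999.

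T. A. Driscoll and B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Computers & Mathematics with Applications*, 43, 2002.

S. A. Goreinov and E. E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics*, 280, 2001.

G.-B. Huang, Q.-Y. Zhu, and C.-K. Siew. Extreme learning machine: theory and applications. *Neurocomputing*, 70, 2006.

T. Kim. Loop corrections in random feature models: training error and generalization gap. arXiv:2604.12827, 2026.

V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices*, 2015.

N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

C. Miller. Expansions of the real field with power functions. *Annals of Pure and Applied Logic*, 68, 1994.

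P. Ming and H. Yu. Spectral convergence of random feature method in multiple dimensions. arXiv:2609.03401, 2026.

J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics*, 50, 2022. arXiv:1912.10754.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. *Advances in Neural Information Processing Systems*, 2007.

A. Sankar, D. A. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM Journal on Matrix Analysis and Applications*, 28, 2006.

P. Sarkar, K. Khare, and S. Srivastava. Moment bounds for condition numbers and singular values of high-dimensional Gaussian random matrices: applications and limitations. arXiv:2602.21487, 2026.

D. von Rosen. Moments for the inverted Wishart distribution. *Scandinavian Journal of Statistics*, 15, 1988.

S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

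F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. *Theoretical Computer Science*, 473, 2013.
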